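# On Eliminating Universal Eventualities from the Normal Form for Branching-Time Temporal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The branching-time normal form BNF has two kinds of eventuality clause. One constrains all paths, and the other constrains a single path named by an index. We ask when a specification can do without the first kind. We work over full ordered trees of a fixed finite branching degree, with auxiliary propositions and indices quantified existentially. We show that the resulting fragment defines exactly the languages of parity automata whose runs have at most countably many rejecting paths. Our main result is that definability in this fragment, and separability by it, are decidable for arbitrary regular tree languages. If indices may only name directions of the tree, then every regular language has a least definable superset, and definability is EXPTIME-complete for languages given by nondeterministic parity automata.

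## 1 Introduction

Clausal resolution for CTL-type logics works on a normal form, BNF, made of initial, step and sometime clauses [4, 23]. A universal sometime clause requires a literal to occur on every path. An existential one requires it on the path obtained by iterating a successor function, called an *index*. Translations into the normal form introduce fresh propositions and indices, so a clause set is naturally read with these quantified existentially.

Bolotov [3] relates BNF to Büchi tree automata. His encoding of the acceptance condition has a striking feature: it contains no universal sometime clause. Its eventualities are indexed by the directions of the tree, so they inspect only paths that eventually keep to one direction. This is weaker than Büchi acceptance (see §9), and it raises the question of this paper: *which specifications can be written without universal eventualities, and can we recognise them?*

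Call a clause set *A◇-free* if it has no universal sometime clause, and *directional* if, in addition, all its indices name directions. Over full $d$-ary trees, $d\ge2$, we prove the following.

- A language has an A◇-free definition if and only if it is recognised by a parity automaton all of whose runs have at most countably many rejecting paths. One sometime clause then suffices (Theorem 1). For trim deterministic automata there is a polynomial-time test (Theorem 2).
- Checking a trim parity automaton only on the paths inspected in [3] gives the *least* directional superset of its language (Theorem 3). So if this test is inexact, every directional encoding is inexact. Directional definability of the language of a parity automaton is EXPTIME-complete (Theorem 4).
- It is decidable whether two regular languages are separated by an A◇-free clause set. In particular, it is decidable whether the universal eventualities of a BNF specification can be eliminated (Theorem 5).

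Existential propositional quantification in CTL was studied by Kupferman [15]. It is known that PDL cannot express "on all paths, eventually $\mathsf p$". Benerecetti et al. [1] recall this, and decide definability in PDL and related logics for languages that impose one word property on all paths. Carayol, Haddad and Serre [6] study acceptance that forgives countably many rejecting paths. In our automata those paths are the only ones that need checking. For arbitrary regular languages, Colcombet et al. [8] decide nondeterministic co-Büchi definability, and Clemente and Skrzypczak [7] decide separability by deterministic and game automata. We know of no earlier treatment of definability in the two fragments considered here.

The proof of Theorem 5 adapts the reduction of Colcombet and Löding [9] from index problems to boundedness of counters. The published procedures for boundedness over infinite trees that we know need restrictions, such as quasi-weak automata [8] or trees with countably many paths [11], which our instances do not meet. We therefore prove the case that we need. Replacing a bound by an $\omega$-regular game, and recovering it from a finite-memory strategy, is an idea of Bojańczyk [2].

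We fix notation for trees in §2, for BNF in §3 and for automata in §4. In §5 we characterise the A◇-free fragment, and in §6 the directional one. The reduction to boundedness is in §7 and the decision procedure in §8. Examples follow in §9 and open questions in §10.

## 2 Tree Structure Notation

Fix $d\ge 2$ and the set of *directions* $D=\{0,\dots,d-1\}$.

**Definition 1 (Trees and fullpaths).** A *tree* over $\Sigma$ is a map $t:D^*\to\Sigma$. We write $t|v$ for its subtree at $v$. A tree is *regular* if it has finitely many distinct subtrees. A *fullpath* is a word in $D^\omega$, identified with its sequence of finite prefixes.

**Definition 2 (Rays and turns).** A *ray* is a fullpath $ui^\omega$ with $u\in D^*$ and $i\in D$. The number of *turns* of a node $v$ is the number of adjacent pairs of distinct letters in the word $0v$.

A fullpath is a ray exactly when its nodes have boundedly many turns.

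**Definition 3 (Pumping).** Let $v=uw$ with $w$ non-empty. *Pumping $t$ between $u$ and $v$* gives the tree $t'$ that agrees with $t$ outside the subtree at $v$ and satisfies $t'|v=t'|u$.

Every fullpath of $t'$ other than $uw^\omega$ eventually carries the labels of a suffix of a fullpath of $t$.

## 3 Normal form and its two fragments

### 3.1 Language of BNF

Let $\alpha$ be a conjunction of literals, $\beta$ a disjunction of literals and $\gamma$ a literal, with constants allowed. Following [3], a *clause set* is a finite set of clauses of the forms

$$
\begin{array}{ll}
\mathbf{start}\Rightarrow\beta & \text{initial clauses,}\\
\alpha\Rightarrow \mathsf A{\bigcirc}\beta,\qquad \alpha\Rightarrow\mathsf E{\bigcirc}\beta_{\sf ind} & \text{step clauses,}\\
\alpha\Rightarrow\mathsf A\Diamond\gamma,\qquad \alpha\Rightarrow\mathsf E\Diamond\gamma_{\sf ind} & \text{sometime clauses.}
\end{array}
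$$

A finite set $P$ of propositions is *visible*, and we put $\Sigma=2^P$. All other propositions are *auxiliary*. An index is either a direction or an *auxiliary index*.

**Definition 4 (Fragments).** A clause set is *A◇-free* if it has no clause $\alpha\Rightarrow\mathsf A\Diamond\gamma$. It is *directional* if it is A◇-free and has no auxiliary index.

### 3.2 Interpretation of BNF

An *expansion* of a tree over $\Sigma$ gives truth values to the auxiliary propositions at every node. It also interprets each auxiliary index as a function choosing a child of every node. The index $i\in D$ always chooses the child $vi$ of $v$.

The formula $\mathsf E{\bigcirc}\beta_{\sf ind}$ holds at $v$ if $\beta$ holds at ${\sf ind}(v)$. The formula $\mathsf E\Diamond\gamma_{\sf ind}$ holds at $v$ if $\gamma$ holds at ${\sf ind}^j(v)$ for some $j\ge0$. The universal modalities are those of CTL, and $\mathbf{start}$ holds only at the root.

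**Definition 5 (Language of a clause set).** $L(\mathcal C)$ is the set of trees with an expansion in which all clauses of $\mathcal C$ hold at all nodes. A language is *A◇-free* (*directional*) if it is $L(\mathcal C)$ for a clause set of that kind. We say that $\mathcal C$ *separates $L$ from $K$* if $L\subseteq L(\mathcal C)$ and $L(\mathcal C)\cap K=\emptyset$.

We freely impose propositional constraints on all nodes. A disjunction $\beta$ is imposed by $\mathbf{start}\Rightarrow\beta$ and $\top\Rightarrow\mathsf A{\bigcirc}\beta$.

## 4 Tree automata

**Definition 6 (Automata).** A *parity automaton* $\mathcal A$ has a finite set $Q$ of states, a set of initial states, priorities $\Omega:Q\to\mathbb N$, and transitions $(q,\sigma,q_0,\dots,q_{d-1})$. Such a transition has *source* $q$, *letter* $\sigma$ and *$i$-th target* $q_i$.

A *run* on $t$ labels each node $v$ by a transition with letter $t(v)$. The source at the root must be initial, and the source at $vi$ must be the $i$-th target at $v$. The *state at $v$* is the source of its transition. A fullpath is *accepting* if the greatest priority occurring infinitely often on it is even, and *rejecting* otherwise. A run is accepting if all its fullpaths are, and $L(\mathcal A)$ is the set of trees with an accepting run.

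A *step* $(\tau,i)$ leads from the source of the transition $\tau$ to its $i$-th target. A *walk* is a sequence of consecutive steps.

An automaton is *trim* if every state occurs in an accepting run. Deleting the other states preserves the language. An automaton is *deterministic* if it has at most one initial state and at most one transition for each source and letter. A *Büchi* automaton uses only the priorities 2 (*accepting* states) and 1.

**Definition 7 (Narrow automata).** A Büchi automaton is *narrow* if each transition has a non-accepting target in at most one direction.

We use the following standard facts; see [12].

- Parity automata effectively recognise exactly the MSO-definable, or *regular*, tree languages. Every non-empty regular language contains a regular tree [18, 19]. Inclusion between parity automata is decidable in exponential time.
- Every $\omega$-regular word language effectively has a deterministic parity automaton [16].
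- Games with $\omega$-regular winning conditions are determined. On a finite arena, the winner and a finite-memory winning strategy are computable [5].
- A player whose winning condition is a disjunction of parity conditions, hence a Rabin condition, has one positional strategy that wins on her whole winning region [14].

Every $L(\mathcal C)$ is MSO-definable, and hence effectively regular.

## 5 From A◇-free BNF to narrow automata and back

We first encode runs. Given $\mathcal A$, take an auxiliary proposition $x_\tau$ for each transition $\tau$. The set ${\sf Run}(\mathcal A)$ says that exactly one $x_\tau$ holds at each node and that the node carries the letter of $\tau$. It also contains

$$
\begin{array}{l}
\mathbf{start}\Rightarrow\bigvee\{x_\tau:\text{the source of $\tau$ is initial}\},\\[1mm]
x_\tau\Rightarrow\mathsf E{\bigcirc}\big(\bigvee\{x_{\tau'}:\text{the source of $\tau'$ is the $i$-th target of }\tau\}\big)_i\qquad(i\in D).
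\end{array}
$$

Its satisfying expansions are exactly the runs of $\mathcal A$.

For the opposite translation we record each pending eventuality as a token.

**Definition 8 (Token automata).** A *token automaton* has states, transitions and runs as above, but no priorities. Each state carries a finite set of tokens. A transition specifies, for each token of its source, either that it *stops*, or a direction $i$ and a token of the $i$-th target to which it *moves*. A run is accepting if it contains no infinite trajectory of moves.

**Definition 9 (Forks).** A step of a parity automaton is *$p$-recurrent* if it lies on a closed walk whose greatest priority is $p$. A *fork* is a transition $\tau$ such that $(\tau,i)$ and $(\tau,j)$ are both $p$-recurrent, for some odd $p$ and some $i\ne j$.

Forks are akin to the loop patterns used for deterministic tree automata by Niwiński and Walukiewicz [17].

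### 5.1 Correctness

**Lemma 1.** *Every token automaton is equivalent to a narrow automaton.*

**Proof.** We order tokens by age, as is usual in determinisation constructions [20]. The new automaton keeps the tokens at each node in a list. At $vi$ it first lists the tokens arriving from $v$, in the order of their earliest predecessors, and then the others. The node $vi$ is non-accepting exactly when the first token at $v$ moves to it. This automaton is narrow.

If a fullpath is eventually non-accepting, its first tokens eventually form an infinite trajectory. Conversely, along a trajectory the position in the list never increases, and it decreases whenever an accepting node is entered. So an infinite trajectory lies on a rejecting fullpath. ∎

**Theorem 1.** *For a tree language $L$ the following are equivalent.*

1. *$L$ is A◇-free.*
2. *$L$ is recognised by a narrow automaton.*
3. *$L$ is defined by an A◇-free clause set with one sometime clause and one auxiliary index.*
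4. *$L$ is recognised by a parity automaton in which every run has at most countably many rejecting fullpaths.*

**Proof.** (I) *From 1 to 2.* We turn the clause set into a token automaton. A state consists of a valuation of all propositions, a direction for each auxiliary index, and a set of *pending* sometime clauses. This set must include all sometime clauses whose premise is true, and its members are the tokens. Initial states satisfy the initial clauses. Transitions read the visible part of the valuation and respect the step clauses.

The token $\alpha\Rightarrow\mathsf E\Diamond\gamma_{\sf ind}$ stops if $\gamma$ is true. Otherwise the same clause must be pending at the child chosen by ${\sf ind}$, and the token moves there.

An accepting run gives a satisfying expansion. Conversely, a satisfying expansion gives an accepting run if we make each sometime clause pending exactly where its conclusion holds. Now apply Lemma 1.

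(II) *From 2 to 3.* Let $\mathcal A$ be narrow. To ${\sf Run}(\mathcal A)$ add a proposition $f$, constrained to hold exactly at accepting states, an auxiliary index $\sf g$, and the clauses

$$
x_\tau\Rightarrow\mathsf E{\bigcirc}(\neg f)_{\sf g}\quad\text{for each $\tau$ with a non-accepting target},\qquad\quad \top\Rightarrow\mathsf E\Diamond f_{\sf g}.
$$

The step clauses say that $\sf g$ chooses the non-accepting child whenever there is one. In an accepting run, any such $\sf g$ satisfies the sometime clause. A rejecting fullpath eventually follows $\sf g$ and avoids $f$, so it violates that clause. Condition 3 trivially implies 1.

(III) *From 2 to 4.* In a run of a narrow automaton, a rejecting fullpath is determined by any node after which it stays non-accepting. There are countably many nodes.

(IV) *From 4 to 2.* Trimming preserves condition 4, so let $\mathcal A$ be trim. Suppose that it has a fork $\tau$ with source $q$. Then there are closed walks $w_0,w_1$ from $q$, with the same odd greatest priority, that begin with $\tau$ in different directions. Take a walk from an initial state to $q$ and continue it by all concatenations of $w_0$ and $w_1$. This labels a set of nodes consistently, and by trimness the labelling extends to a run. That run has uncountably many rejecting fullpaths. Hence $\mathcal A$ has no fork.

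For odd $p$, every node of a run therefore starts a unique maximal path of $p$-recurrent steps, its *$p$-track*. An infinite $p$-track contains no priority above $p$. Conversely, a fullpath whose greatest recurring priority is $p$ eventually uses only $p$-recurrent steps. So a run is accepting exactly when, for every odd $p$, every $p$-track contains $p$ finitely often.

A token automaton checks this. For each odd $p$ it guesses a set of *$p$-marked* nodes that avoids priority $p$ and is closed under $p$-recurrent steps. Every node has a token $p$. This token stops if the node is $p$-marked or has no $p$-recurrent step. Otherwise it moves along that step to the token $p$ there. Apply Lemma 1. ∎

**Theorem 2.** *The language of a trim deterministic parity automaton is A◇-free if and only if the automaton has no fork. This can be tested in polynomial time.*

**Proof.** Sufficiency was shown in part (IV) above. The test computes, for each odd $p$, the strongly connected components among the states of priority at most $p$.

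For necessity, let $\mathcal A$ have a fork, with $q,w_0,w_1$ as above. Let $\mathcal B$ be a narrow automaton with $s$ states and $L(\mathcal A)\subseteq L(\mathcal B)$. Continue a walk from the initial state to $q$ by all concatenations of $s$ of the walks $w_0,w_1$. Extend this finite labelling to an accepting run of $\mathcal A$ on a tree $t$, and take an accepting run of $\mathcal B$ on $t$.

At each of the $s$ stages, the first step of $w_0$ or of $w_1$ enters an accepting state of $\mathcal B$. Follow that walk. Two of the $s+1$ endpoints carry the same state of $\mathcal B$, and both carry the state $q$ of $\mathcal A$. Pump between them. The pumped run of $\mathcal B$ is accepting. The pumped run of $\mathcal A$ is rejecting, and it is the only run of $\mathcal A$ on the pumped tree. So $L(\mathcal B)\ne L(\mathcal A)$. ∎

## 6 From tree automata to directional BNF

Let ${\sf Ray}(\mathcal A)$ be the set of trees on which $\mathcal A$ has a run whose rays are all accepting. For Büchi automata, this is the condition on runs imposed by the acceptance clauses of [3].

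To define ${\sf Ray}(\mathcal A)$ for a parity automaton, extend ${\sf Run}(\mathcal A)$ as follows, for each $i\in D$ and each even priority $e$. Take new propositions $y_i$, $y_{i,e}$ and $z_e$. Require that $y_i$ implies $\bigvee_e y_{i,e}$, that $y_{i,e}$ implies priority at most $e$, and that $z_e$ implies priority exactly $e$. Then add

$$
\top\Rightarrow\mathsf E\Diamond(y_i)_i,\qquad y_{i,e}\Rightarrow\mathsf E{\bigcirc}(y_{i,e})_i,\qquad y_{i,e}\Rightarrow\mathsf E\Diamond(z_e)_i .
$$

These clauses force every ray to be accepting. Conversely, if all rays are accepting, make $y_{i,e}$ true at $v$ when the priorities at $v,vi,vii,\dots$ are at most $e$ and infinitely often equal to $e$. So ${\sf Ray}(\mathcal A)$ has a directional definition of polynomial size.

### 6.1 Correctness

**Definition 10 (Turn limits).** A tree $t$ is a *turn limit* of $L$ if, for every $k$, some member of $L$ agrees with $t$ at all nodes with fewer than $k$ turns.

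**Lemma 2.** *A directional language contains all its regular turn limits.*

**Proof.** Take the token automaton from Theorem 1, part (I). Each token always moves in the same direction, so every infinite trajectory lies on a ray.

Let $t$ be a regular turn limit. Let $X_0$ be the finite set of triples $(s,q,i)$, where $s$ is a subtree of $t$, $q$ is a state and $i\in D$. Put $(s,q,i)$ in $X_{k+1}$ if the nodes $\varepsilon,i,i^2,\dots$ of $s$ can be labelled consistently by transitions, starting from $q$, so that

- no trajectory stays on these nodes for ever, and
- $(s|i^lj,q',j)\in X_k$ whenever $j\neq i$ and $q'$ is the $j$-th target at $i^l$.

This operation is monotone, so the sets decrease and $X_k=X_{k+1}$ for some $k$. Take an accepting run on a tree that agrees with $t$ at all nodes with fewer than $k$ turns.

Call $v$ a *corner* if it is the root or has more turns than its parent, and let $i_v$ be the last letter of $0v$. By induction on $l\le k$, a corner $v$ with $k-l$ turns and state $q$ satisfies $(t|v,q,i_v)\in X_l$. Indeed, for $l\geq1$ the two trees agree on the line $vi_v^*$, and the children leaving that line are corners with one more turn.

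So $(t,q,0)\in X_k$ for an initial state $q$. Since $X_k=X_{k+1}$, we can build a run on $t$ line by line, keeping the triple of every corner in $X_k$. Every ray eventually follows one of these lines, so the run is accepting. ∎

**Theorem 3.** *Let $\mathcal A$ be a trim parity automaton. Then ${\sf Ray}(\mathcal A)$ is the least directional language containing $L(\mathcal A)$. Moreover, the following are equivalent.*

1. *$L(\mathcal A)$ is directional.*
2. *$L(\mathcal A)$ contains all its regular turn limits.*
3. *$L(\mathcal A)={\sf Ray}(\mathcal A)$.*

**Proof.** *STEP 1. Every $t\in{\sf Ray}(\mathcal A)$ is a turn limit of $L(\mathcal A)$.* Take a run on $t$ whose rays are accepting. At each minimal node with $k$ turns, replace the subtree and its run by a tree and an accepting run from the same state. These exist by trimness. A fullpath either enters a replaced subtree or is a ray of the old run. So the new run is accepting.

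*STEP 2.* Let $M\supseteq L(\mathcal A)$ be a regular language containing all its regular turn limits. By Step 1, the regular language ${\sf Ray}(\mathcal A)\setminus M$ contains no regular tree. It is therefore empty.

By Lemma 2, Step 2 applies to every directional $M\supseteq L(\mathcal A)$, which proves the first claim. Applied to $M=L(\mathcal A)$, it shows that 2 implies 3. The construction above shows that 3 implies 1, and Lemma 2 shows that 1 implies 2. ∎

In particular, for trim $\mathcal A$, some directional clause set separates $L(\mathcal A)$ from $K$ exactly when ${\sf Ray}(\mathcal A)\cap K=\emptyset$.

**Theorem 4.** *Deciding whether the language of a parity automaton is directional is EXPTIME-complete. Deciding whether it is A◇-free is EXPTIME-hard. Both lower bounds hold for Büchi automata.*

**Proof.** (I) *Upper bound.* Trim $\mathcal A$, in exponential time. The language ${\sf Ray}(\mathcal A)$ has a parity automaton of polynomial size, which simulates $\mathcal A$, remembers the last direction, and uses a new greatest even priority at each turn. Test whether its language is included in $L(\mathcal A)$.

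(II) *Lower bounds.* Universality of automata on finite binary trees is EXPTIME-hard [21, 10]. This carries over to Büchi automata: read the input in directions 0 and 1 up to the first leaf symbols, and also accept if some such path never meets a leaf symbol.

Let $M$ be the language "every fullpath meets $\mathsf p$". Its two-state deterministic automaton has a fork, so $M$ is not A◇-free. Given a Büchi automaton for a language $U$, construct one for

$$L=\{t:\ t|0\in U\ \text{ or }\ t|1\in M\}.$$

If $U$ is universal, the empty clause set defines $L$. Otherwise fix $s\notin U$ and a root letter, and consider the trees with $t|i=s$ for all $i\ne1$. Such a tree is in $L$ exactly when $t|1\in M$. A narrow automaton for $L$ would thus recognise $M$ after a change of initial states. So $L$ is not A◇-free. ∎

## 7 From separation to boundedness

With auxiliary indices a least definable superset need not exist (§9), so we need another method.

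**Definition 11 (Counting automata).** A *counting automaton* $\mathcal N$ is a parity automaton with one initial state, of priority 0, read as follows. A sequence of states is *$n$-bounded* if, for each odd $p$, every factor with no priority above $p$ has at most $n$ occurrences of $p$. It is *live* if it has infinitely many non-zero priorities. $L_n(\mathcal N)$ is the set of trees with a run whose fullpaths are all $n$-bounded and live.

The next lemma is the construction of guidable automata of Colcombet and Löding [9], in the form that we need. A *selector* for an automaton is a map from its transitions to $D$.

**Lemma 3 ([9]).** *From a parity automaton $\mathcal K$ one can construct a parity automaton $\mathcal G$, with one initial state and positive priorities, such that $L(\mathcal G)\cap L(\mathcal K)=\emptyset$ and the following holds. For every parity automaton $\mathcal B$ with $L(\mathcal B)\cap L(\mathcal K)=\emptyset$, there is a map sending each state $g$ of $\mathcal G$ and transition $\tau$ of $\mathcal B$ to a transition from $g$ with the letter of $\tau$. Applied from the root downwards, this map turns accepting runs of $\mathcal B$ into accepting runs of $\mathcal G$.*

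**Proof.** Consider words $(\sigma_j,f_j,i_j)_{j\ge0}$ of letters, selectors for $\mathcal K$ and directions. A *thread* of such a word is an infinite walk $(\tau_j,i_j)_{j\geq 0}$ of $\mathcal K$ from an initial state, where $\tau_j$ has letter $\sigma_j$ and $f_j(\tau_j)=i_j$. Take a complete deterministic parity automaton for the words whose threads are all rejecting. The automaton $\mathcal G$ guesses a selector at each node and runs this word automaton in all directions. If $\mathcal G$ accepts a tree, following the selectors finds a rejecting fullpath in every run of $\mathcal K$ on it.

Given $\mathcal B$, consider a game on pairs of states of $\mathcal B$ and $\mathcal K$. The first player chooses transitions $\tau,\tau'$ from these states with the same letter, and loses if he cannot. The second chooses a direction, and wins if one of the two resulting walks is rejecting. By disjointness and determinacy she wins from all initial pairs, with a positional strategy $f(\tau,\tau')$. Let the required map choose the selector $f(\tau,\cdot)$, extended arbitrarily. Along an accepting fullpath of $\mathcal B$, every thread is then rejecting. ∎

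From $\mathcal G$ we build a counting automaton $\mathcal N_{\mathcal K}$. Its states are triples $(g,h,b)$, where $g$ is a state of $\mathcal G$, $h$ is a priority of $\mathcal G$, and $b\in\{0,1\}$. A node with $b=1$ is a *signal* and has priority $h$. Other nodes have priority 0. The initial state is $(g_0,\Omega(g_0),0)$, where $g_0$ is initial in $\mathcal G$.

A transition follows a transition of $\mathcal G$ and makes *all children but at most one* signals. At a child with state $g'$, the new value of $h$ is $\Omega(g')$ if the parent is a signal, and $\max(h,\Omega(g'))$ otherwise. Thus a signal reports the greatest priority of $\mathcal G$ seen since the previous signal.

### 7.1 Correctness

**Lemma 4.** *Some A◇-free clause set separates $L$ from $L(\mathcal K)$ if and only if $L\subseteq L_n(\mathcal N_{\mathcal K})$ for some $n$.*

**Proof.** (I) *Left to right.* By Theorem 1 the separating language has a narrow automaton $\mathcal B$. Let $n$ be the product of the numbers of states of $\mathcal B$ and $\mathcal G$. Take an accepting run of $\mathcal B$ and the run of $\mathcal G$ given by Lemma 3. Place signals at the accepting nodes of $\mathcal B$ other than the root. As $\mathcal B$ is narrow, this gives a run of $\mathcal N_{\mathcal K}$, and its fullpaths are live.

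Suppose that some fullpath is not $n$-bounded, because of an odd priority $p$. Then there are two signals $u,v$ on it with the same states of $\mathcal B$ and $\mathcal G$, such that the greatest priority of $\mathcal G$ after $u$ and up to $v$ is $p$. Pump between $u$ and $v$. The pumped run of $\mathcal B$ is accepting, since $u$ is accepting. The map of Lemma 3 sends it to the pumped run of $\mathcal G$, which is rejecting. This is a contradiction, so $L\subseteq L(\mathcal B)\subseteq L_n(\mathcal N_{\mathcal K})$.

(II) *Right to left.* On a live $n$-bounded fullpath the greatest recurring priority is even, and it equals that of the underlying run of $\mathcal G$. So $L_n(\mathcal N_{\mathcal K})\subseteq L(\mathcal G)$, which is disjoint from $L(\mathcal K)$. Enforce $n$-boundedness by counters in the states, and make the signals accepting. This gives a narrow automaton for $L_n(\mathcal N_{\mathcal K})$, and Theorem 1 gives the clause set. ∎

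## 8 Deciding boundedness

Fix a counting automaton $\mathcal N$ with states $Q$, initial state $q_0$ and priorities in $\{0,\dots,m\}$, where $m\geq2$. In the game of §8.3, a player may keep only one history for each state. The difficulty is to choose these histories without knowing the future, so that they stay bounded and still make progress. We begin with a data structure for this purpose.

### 8.1 Registers

A *register* is a finite binary search tree whose keys are distinct natural numbers, with key 0 at the root. We call its vertices *cells*. A cell has an *address* in $\{1,3\}^*$, where 1 means left and 3 means right. Its *level* is its address followed by 0 or 2. Levels are compared lexicographically, and the root has level 2.

A new key is *inserted* as a leaf in the usual way, with a level ending in 2. A key $a\ne0$ at address $w$ is *deleted* as follows.

- **(D1)** If $w$ has a right subtree, remove that subtree and give $w$ the key $a+1$ and the level $w2$.
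- **(D2)** Otherwise, if $w$ has a left subtree, remove that subtree and give $w$ the key $b+1$ and the level $w0$. Here $b$ is the greatest key below $a$ among the ancestors of $w$.
- **(D3)** Otherwise, remove the cell $w$.

In (D1) and (D2), each key of the removed subtree is said to be *rounded* to the new key at $w$, even if the two numbers are equal.

These operations preserve the search tree property. A cell whose level ends in 0 has no left child: its key is $b+1$, and the ancestor holding $b$ cannot change its key without removing the cell. Hence:

- **(R1)** Levels are ordered in the same way as keys.
- **(R2)** A rounded key is replaced by a key that is no greater and has a strictly smaller level. Its comparison with each key that is neither deleted nor rounded is preserved. All such keys keep their levels.

**Lemma 5.** *Let a register with bounded keys and boundedly many cells undergo a sequence of operations. A pointer rests on a key that is never the one deleted. It follows its key when that key is rounded, and between operations it may jump to a greater key. Then it jumps and is rounded only finitely often.*

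**Proof.** Suppose that from some moment on the pointer stays in the subtree at $w$, and no deletion occurs at a proper ancestor of $w$. This holds for $w=\varepsilon$.

The pointer is left of $w$, at $w$, or right of $w$. Jumps can only move it forwards in this list. Deletions at other addresses do not change its place in the list, and a deletion at $w$ that rounds it puts it at $w$. So eventually it is either always left of $w$ or never left of $w$.

From then on, (D2) and (D3) do not occur at $w$. Indeed, (D2) would move the pointer from the left to $w$, and (D3) would delete its key. Each use of (D1) at $w$ increases the key there, so these uses also stop. After that the pointer changes its place in the list at most twice.

If it ends at $w$, it never jumps or is rounded again. Otherwise our supposition holds for a child of $w$, and we repeat the argument. The depth is bounded, so the repetition ends. ∎

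### 8.2 Selecting histories

Let $E_0,E_1,\ldots\subseteq Q\times Q$. A *path* is a sequence $q_0q_1\dots$ from the initial state with $(q_j,q_{j+1})\in E_j$.

A *selection* consists of sets $S_0=\{q_0\},S_1,\ldots\subseteq Q$ and maps ${\rm par}_j:S_{j+1}\to S_j$ with $({\rm par}_j(q),q)\in E_j$. Following these maps backwards from $q\in S_j$ gives a path, the *history* of $q$ at time $j$. An infinite path is *selected* if all its non-empty prefixes are histories. A rule for making selections is *online* if $S_{j+1}$ and ${\rm par}_j$ depend only on $E_0,\dots,E_j$.

**Lemma 6.** *For every $n$ there is an $N$ such that, for every $k$, some online rule has the following properties.*

1. *All histories are $N$-bounded.*
2. *If there is a live $n$-bounded path, then some history has at least $k$ non-zero priorities.*

**Proof.** *STEP 1. The rule.* We use vectors $z=(z_m,\dots,z_1)$, compared lexicographically as in progress measures [13]. We write $z_{>p}$ and $z_{\ge p}$ for their initial segments. For odd $p$, the coordinate $z_p\in\{0,\dots,n+1\}$ is a *budget*, with initial value $n+1$. For even $p$, the coordinate $z_p\in\{0,\dots,k\}$ is a *credit*, with initial value 0. A vector is *sound* if all its budgets are positive, and *sound above $p$* if the budgets in $z_{>p}$ are.

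Put $z\cdot0=z$. For $r>0$, the vector $z\cdot r$ keeps the coordinates above $r$ and resets those below $r$ to their initial values. Its coordinate $r$ is $\max(z_r-1,0)$ if $r$ is odd, and $\min(z_r+1,k)$ if $r$ is even.

The rule maintains a set of *entries* $(q,z)$, with at most one entry for each state and tuple of budgets. So there are at most $W=|Q|(n+2)^m$ entries. For each even $p\geq2$ it also maintains a register $T_p$ containing the $p$-credits of all entries. At first the only entry is $q_0$ with the initial vector, and each register contains only 0. Round $j$ has two phases.

*Move.* Each entry $(q,z)$ and each $(q,q')\in E_j$ give an *offer* $z\cdot\Omega(q')$ from $q$ to $q'$. Let $S_{j+1}$ be the set of states that receive a sound offer. The *leader* of such a state $q'$ is its greatest sound offer, and ${\rm par}_j(q')$ is a state that makes this offer. An offer to $q'\in S_{j+1}$ is *admitted* if it is sound or comes from ${\rm par}_j(q')$. The new entries are the greatest admitted offers for each state and tuple of budgets. In particular, every leader becomes an entry. Insert any missing credits into the registers.

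*Clean.* While some $T_p$ has a non-zero key that is not the $p$-credit of an entry, delete that key. Each entry whose $p$-credit is rounded takes the new value, and its credits below $p$ are set to 0. Every deletion removes a cell, so this phase ends.

A register never has more than $2W+1$ cells. So all levels lie in a finite set that does not depend on $k$. Let $\Phi(z)$ be $z$ with each credit replaced by its current level. Let $N$ be the number of vectors formed from budgets and levels in that finite set.

*STEP 2. Boundedness.* By (R1), $\Phi$ preserves the order of entries at any moment. Fix an odd $p$. Let $\Phi_p(q)$ be the greatest $\Phi(z)_{\ge p}$ among the entries $(q,z)$ that are sound above $p-1$. This is defined for every state of the current set $S_j$, since each has a sound entry.

Let $q={\rm par}_j(q')$ and $r=\Omega(q')\le p$. We claim that $\Phi_p(q')$ after the Move is at most $\Phi_p(q)$ before it, and strictly smaller if $r=p$.

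Every entry at $q'$ is either offered from $q$ or at most the leader, which is offered from $q$. So the maximum is attained by some $z\cdot r$, where $(q,z)$ is an old entry. The two vectors agree above $p$, and $(z\cdot r)_p$ is positive. It equals $z_p$ if $r<p$, and $z_p-1$ if $r=p$. Thus $z$ is also sound above $p-1$. Insertions change no levels, so the claim follows.

By (R2), Clean never increases $\Phi(z)$, and it changes no budget. So along a factor of a history with no priority above $p$, the values of $\Phi_p$ at the occurrences of $p$ strictly decrease. This proves property 1.

*STEP 3. An invariant.* For every even $p\geq 2$ and every entry $(q,z)$ that is sound above $p$, one of the following holds:

- **(a)** the history of $q$ has at least $z_p$ non-zero priorities;
- **(b)** some entry $(q,y)$, sound above $p$, has $y_{>p}>z_{>p}$.

This is true initially. Consider a Move and a new entry $(q',z')$ that is sound above $p$. Put $q={\rm par}_j(q')$ and $r=\Omega(q')$. If $r>p$, then $z'_p=0$ and (a) holds. So let $r\le p$.

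Suppose first that $z'=z\cdot r$ for an old entry $(q,z)$. Then $z_{>p}=z'_{>p}$. If (a) held for $z$, it holds for $z'$, since the credit grows by at most one and only if $r=p$. If (b) held with $y$, then $y\cdot r$ is admitted, because it comes from $q$. The new entry at $q'$ with the budgets of $y\cdot r$ is at least $y\cdot r$, and it gives (b).

Otherwise $z'$ is sound, and so it is at most the leader $y$, to which the previous case applies. If $y_{>p}>z'_{>p}$, then (b) holds. If not, then $y_{>p}=z'_{>p}$ and $y_p\ge z'_p$, so either alternative passes from $y$ to $z'$.

Now consider a deletion in $T_e$. It increases no credit, so it preserves (a). Suppose that (b) held with $y$.

- If $e\le p$, nothing above $p$ changes.
- If $e>p$ and $z_e$ is rounded, then $z_p$ becomes 0 and (a) holds.
- If $e>p$ and $z_e$ is not rounded, then $z$ is unchanged. Either $y$ is unchanged too, or $y_e$ is rounded and hence differs from $z_e$. In the latter case $y$ and $z$ first differ at a coordinate at least $e$, and (R2) preserves their comparison.

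*STEP 4. Progress.* Let $q_0q_1\dots$ be live and $n$-bounded. Its greatest recurring priority $p$ is even and positive. Applying its priorities in turn to the initial vector gives its *true budgets*, which stay positive. By induction, at each time $j$ there is an entry at $q_j$ with the true budgets.

Start from this entry at a time after which the path has no priority above $p$, and follow an entry $x$ along the path. When the next state has priority $p$, pass to its leader. When it has priority $r<p$, pass to its entry with the budgets of $x\cdot r$. The budgets of $x$ below $p$ remain the true ones, and those above $p$ remain positive. So $x$ stays sound and these entries exist. No Move decreases $x_{\ge p}$. A Move into priority $p$ strictly increases it if $x_p<k$.

We show by downward induction on $e\ge p$ that $x_e$ is eventually constant and not rounded. Once this holds above $e$, Moves cannot decrease $x_e$, and Clean can change it only by a rounding in $T_e$. For odd $e$ the claim follows because budgets are bounded. For even $e$ it follows from Lemma 5.

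As $p$ occurs infinitely often, the final value of $x_p$ is $k$. Consider the moment just after a late Move into priority $p$. All entries at the current state have initial values below $p$, so those that are sound above $p$ are sound. Since $x$ is the leader, (b) fails for $x$. So (a) holds, which is property 2. ∎

### 8.3 The game and its correctness

Let $\mathcal A$ be a parity automaton. We may assume that it has one initial state $a_0$ and, after adding a rejecting sink, that every state has a transition.

Spoiler and Verifier play on positions $(a,S)$, where $a$ is a state of $\mathcal A$ and $S\subseteq Q$. They start from $(a_0,\{q_0\})$. A round is played as follows.

1. Spoiler chooses a transition of $\mathcal A$ from $a$, with some letter $\sigma$, and a selector $f$ for $\mathcal N$.
2. Verifier chooses a direction $i$. Let $E$ consist of the pairs $(q,q')$ such that some transition $\tau$ of $\mathcal N$ has source $q$, letter $\sigma$, $i$-th target $q'$ and $f(\tau)=i$.
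3. Verifier chooses a set $S'$, possibly empty, and a map ${\rm par}:S'\to S$ with $({\rm par}(q'),q')\in E$.

The next position is $(a',S')$, where $a'$ is the $i$-th target of Spoiler's transition. A play thus produces a walk of $\mathcal A$ and a selection. Verifier wins if both of the following hold.

- **(W1)** No selected infinite path has an odd greatest recurring priority.
- **(W2)** If the walk of $\mathcal A$ is accepting, then some selected infinite path is live.

The arena is finite. The winning condition is MSO-definable on plays, and hence $\omega$-regular. For a finite-memory strategy, a *configuration* is a position together with a memory state.

**Lemma 7.** *Verifier wins if and only if $L(\mathcal A)\subseteq L_n(\mathcal N)$ for some $n$. If she wins, such an $n$ is computable.*

**Proof.** (I) *Verifier wins.* Fix a finite-memory winning strategy with $c$ configurations, and put $n=c|Q|$.

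All histories in plays consistent with this strategy are $n$-bounded. Otherwise some history has two occurrences of an odd priority $p$, with nothing greater between them, at the same state and configuration. Spoiler can then repeat the intervening rounds for ever, which violates (W1).

Suppose that $t\in L(\mathcal A)\setminus L_n(\mathcal N)$. In the acceptance game of $\mathcal N$ on $t$, one player chooses transitions and the other, Pathfinder, chooses directions. By determinacy, Pathfinder has a strategy that excludes every live $n$-bounded play.

Let Spoiler follow an accepting run of $\mathcal A$ on $t$. With each $q$ in the current set $S$ he keeps a partial play of the acceptance game, consistent with Pathfinder's strategy, whose states form the history of $q$. For a transition $\tau$ with source $q$ and the current letter, he lets $f(\tau)$ be Pathfinder's answer to $\tau$ after that partial play. The other values of $f$ are arbitrary. By the definition of $E$, he can extend these partial plays after any move of Verifier.

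By (W2), some selected infinite path is live. It is also $n$-bounded, and it comes from a play consistent with Pathfinder's strategy. This is a contradiction.

(II) *Spoiler wins.* Fix a finite-memory winning strategy for him and any $n$. Take $N$ from Lemma 6.

*STEP 1. There is a $k$ such that, in any play consistent with the strategy whose histories are all $N$-bounded, every history has fewer than $k$ non-zero priorities.*

For times $j<j'$ with the same set $S$, define their *summary* $(h,\pi)$ as follows. For $q\in S$, consider its history at time $j'$. Let $h(q)$ be the state of this history at time $j$, and let $\pi(q)$ be its greatest priority at times $j+1,\dots,j'$. There are finitely many summaries.

Suppose that some history has sufficiently many non-zero priorities. By the finite Ramsey theorem, there are times $j_0<\dots<j_{N+1}$ such that

- the configuration is the same at all of them,
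- the history is in the same state $q$, of non-zero priority, at all of them, and
- all pairs of them have the same summary $(h,\pi)$.

Then $h\circ h=h$ and $h(q)=q$. Also $\pi(y)$ is even for every fixed point $y$ of $h$. Otherwise the history of $y$ at time $j_{N+1}$ would have $N+1$ occurrences of the odd priority $\pi(y)$ with nothing greater between them.

Let Verifier repeat the rounds between $j_0$ and $j_1$ for ever. This play is consistent with Spoiler's strategy. Let $y_0,y_1,\dots$ be the states of a selected infinite path at the boundaries between repetitions. Then $y_l=h(y_{l+1})$ for all $l$. Each $y_l$ is in the image of $h$, so it is fixed by $h$, and hence the sequence is constant. The greatest recurring priority of the path is therefore $\pi(y_0)$, which is even. So (W1) holds. The selected path through $q$ is live, so (W2) holds too. This contradicts the choice of Spoiler's strategy.

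*STEP 2. A tree in $L(\mathcal A)\setminus L_n(\mathcal N)$.* Take the online rule of Lemma 6 for this $k$. For each fullpath, let Verifier play its directions and select by the rule. As the rule is online, Spoiler's answers define a single tree $t$, a run of $\mathcal A$ on $t$, and a selector $f_v$ at every node $v$.

All histories are $N$-bounded, so each of these plays satisfies (W1). Each must therefore violate (W2). So the run of $\mathcal A$ is accepting, and $t\in L(\mathcal A)$.

Suppose that a run of $\mathcal N$ witnesses $t\in L_n(\mathcal N)$, with transition $\tau_v$ at $v$. Starting at the root, always move from $v$ in direction $f_v(\tau_v)$. In the play for this fullpath, the states of the run form a live $n$-bounded path. By Lemma 6, some history has at least $k$ non-zero priorities, contrary to Step 1. So $t\notin L_n(\mathcal N)$. ∎

**Theorem 5.** *Given parity automata $\mathcal A$ and $\mathcal K$ on full $d$-ary trees, it is decidable whether some A◇-free clause set separates $L(\mathcal A)$ from $L(\mathcal K)$. If one exists, it can be constructed with a single sometime clause. In particular, it is decidable whether a regular language, given by a parity automaton or a BNF clause set, is A◇-free.*

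**Proof.** Solve the game for $\mathcal A$ and $\mathcal N_{\mathcal K}$. By Lemmas 4 and 7, a separator exists exactly when Verifier wins. In that case compute $n$, and translate the narrow automaton for $L_n(\mathcal N_{\mathcal K})$ by Theorem 1. For definability, separate the language from its complement. ∎

## 9 Examples

Let $d=2$.

**The example automaton of [3].** It reads letters $\mathsf p$ and $\mathsf r$, which we identify with the two valuations of one proposition. It sends both children to the non-accepting state $s_0$ after $\mathsf p$, and to the accepting state $s_1$ after $\mathsf r$. Its language is "every fullpath has infinitely many $\mathsf r$".

This automaton is trim and deterministic, and $(s_0,\mathsf p,s_0,s_0)$ is a fork. By Theorem 2, no A◇-free clause set defines its language. By Theorem 3, the least directional superset is "every ray has infinitely many $\mathsf r$". The tree labelled $\mathsf p$ exactly at the prefixes of $(01)^\omega$ lies in the difference.

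**Trimness is needed.** Take a one-letter Büchi automaton with transitions $q\to(q',f)$, $q'\to(f,q)$ and $f\to(f,f)$, where $q$ is initial and only $f$ is accepting. Its unique run rejects on $(01)^\omega$ and accepts on every ray. Its language is therefore empty, although its run passes the acceptance clauses of [3]. Testing rays alone does not preserve emptiness for arbitrary automata. By Theorem 3, it does for trim ones.

**The two fragments differ.** The clauses $\mathbf{start}\Rightarrow x$ and $x\Rightarrow\mathsf E\Diamond\mathsf p_{\sf g}$, with $x$ and $\sf g$ auxiliary, define "some node satisfies $\mathsf p$". The tree without $\mathsf p$ is a regular turn limit of this language. By Lemma 2, the language is not directional.

**A least A◇-free superset need not exist.** Let $M$ be "every fullpath meets $\mathsf p$", and let $L\supseteq M$ be A◇-free. The proof of Theorem 2 gives a tree in $L$ with no $\mathsf p$ on some fullpath $uw^\omega$. The language "$\mathsf p$ occurs on $uw^\omega$" has a narrow automaton and contains $M$. Its intersection with $L$ is A◇-free, by taking the union of two clause sets with disjoint auxiliary symbols. This intersection contains $M$ and is strictly smaller than $L$.

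## 10 Discussion

Over full $d$-ary trees, directional clause sets, A◇-free clause sets and unrestricted BNF form a strict hierarchy. Membership in each of the first two classes is decidable for all regular languages. The acceptance test of [3] has an exact place in this hierarchy: on a trim automaton it is the strongest sound test that directional clauses can express. Auxiliary indices add the freedom to choose which countably many paths are inspected, and one such index gives all of that freedom.

We have not determined the complexity of A◇-free definability. It is EXPTIME-hard, while our procedure applies complementation, the construction of Lemma 3 and the solution of a game in succession. It also remains open how much larger a specification must become when its universal eventualities are removed, and what happens over unordered trees of unbounded branching.
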